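# How Fast Extra Stages Remove Congestion in Splittable Network Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Intermediate stages reduce the transient congestion of a network update. For splittable flows, T equal steps keep the peak utilization within O(1/T) of the larger of its initial and final values. We ask how fast this excess falls under optimal plans. For every instance whose flows are all splittable, we prove that it is eventually zero, or 2^(−Θ(T)), or Θ(T^(−κ)) for a positive integer κ. The case and the exponent are computable in polynomial time, and every exponent occurs in a sufficiently large fat-tree. If the initial and final peak utilizations differ, the excess is eventually zero or Θ(T^j λ^(−T)), for an integer j ≥ 0 and a real algebraic number λ > 1. Both parameters are computable in polynomial time, and every such pair occurs in some network. All hidden constants depend on the instance.

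**Index Terms**—SDN, network update, transient congestion, convergence rate, parametric linear programming.

## 1 Introduction

A software defined network (SDN) changes its routing by sending rules to switches, which apply them at unpredictable times. A link may therefore carry old and new traffic at once. Operators limit this overload by passing through intermediate routings.

Zheng et al. [1] made the number of stages an input. Their minimum congestion update problem (MCUP) minimizes the peak utilization for a given number of stages. Their bounded congestion update problem (BCUP) minimizes the number of stages for a given peak. Both problems ask for a point on the same tradeoff curve. We ask *which shapes this curve can have as the number of stages grows*.

Previous work gives two facts for splittable flows. Equal steps achieve excess O(1/T) [2], and one can decide in polynomial time whether zero excess is attainable [3]. These facts do not give the rate on an instance where zero is unattainable. Table 1 shows that the rate can be much better than 1/T.

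**TABLE 1.** Least even number of transitions for the example in §3.1, from formula (1).

| Permitted excess | 1% | 0.1% | 0.01% |
|---|---|---|---|
| Equal steps, any number of levels | 50 | 500 | 5000 |
| Optimal plan, two levels | 14 | 44 | 142 |
| Optimal plan, three levels | 10 | 24 | 50 |

We make three contributions, all for splittable flows. The first is a trichotomy. The optimal excess vanishes, decays exponentially, or decays as an integer power of T. The power is the number of rounds of a simple procedure that pins the traffic on permanently saturated links.

The second concerns updates that change the peak utilization, such as relieving a hot spot. If the excess does not vanish, we determine it up to a constant factor as T^j λ^(−T).

The third is a converse to both results. Every exponent κ occurs in a fat-tree with uniform capacities, and every pair (j, λ) occurs with two link-disjoint paths per flow.

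We review related work in §2 and state the model and main theorems in §3. In §4 we treat polynomial decay, and in §5 we complete the trichotomy. In §6 we find the exact order for unequal peaks, and §7 concludes.

## 2 Related Work

We discuss network updates first, and then the sources of our techniques.

SWAN [2] shows that a vacant fraction s on every link permits a congestion-free update in ⌈1/s⌉ − 1 steps. zUpdate [4] computes such updates in data centers. Brandt et al. [3] decide whether a congestion-free migration of splittable flows exists by repeatedly creating slack. Algorithm 2 below is a linear programming version of their idea, to which we add an exponential lower bound. Henzinger et al. [5] study the tradeoff between extra capacity and speed for unsplittable flows updated switch by switch. The survey [6] covers further models. We know of no earlier classification of the convergence rate of MCUP.

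Our pinning procedure resembles facial reduction, where the number of rounds governs an error exponent [7]. The closest analogue of the trichotomy is Zuleger's theorem [8] that the complexity of a connected vector addition system with states is Θ(N^k) for an integer k, or at least exponential. His proof also removes transitions layer by layer using linear programs. It concerns longest runs, whereas our plans must reach a prescribed routing exactly.

The number λ is an expansion factor in the sense of von Neumann's growth model [9]. Polynomial-times-exponential growth is known for dynamic programming with nonnegative matrices [10]. We use asymptotic linear programming [11], and we borrow the idea of expanding in a discount parameter from Markov decision theory [12].

## 3 A Convergence Framework

### 3.1 A Motivating Example

We describe a path by listing its relevant links. Any such lists can be realized by joining vertex-disjoint links with private links of very large capacity.

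Take links $a_1,\dots,a_\kappa,b_1,\dots,b_\kappa$ of capacity 2, with one unit of fixed traffic on each of $a_1$ and $b_1$. Level $i$ has a unit flow whose old path crosses $a_i,a_{i+1}$ and whose new path crosses $b_i$. It also has the mirror flow, with $a$ and $b$ exchanged. Links with index $\kappa+1$ are omitted. All flows start on their old paths, and only level $\kappa$ ends on its new paths. Every listed link is full before and after the update.

By averaging a plan with its mirror image, we may assume that both flows of level $i$ put the same amount $\theta_i^t$ on their new paths at stage $t$. With $\theta_0^t=0$, the transient utilization is at most $1+\varepsilon$ exactly when

$$|\theta_i^{t+1}-\theta_i^t|\le \min(\theta_{i-1}^t,\theta_{i-1}^{t+1})+2\varepsilon \quad\text{for all } i,t.$$

By Pascal's rule, in $t$ steps from either end, $\theta_i$ moves by at most $2\varepsilon\sum_{l=1}^i\binom tl$. All these bounds can be met simultaneously. Hence the least excess with $2n$ transitions is

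$$\varepsilon(2n)=\Big(4\sum_{l=1}^{\kappa}\binom nl\Big)^{-1}.\tag{1}$$

The lower levels step aside and later return, and each gains a factor of order $n$.

### 3.2 Network Model and Problem Definition

We use the model of [1] with all flows splittable. Each flow has a given list of paths, and fixed traffic is a flow with one path. Let $x_p$ be the traffic on path $p$, where paths of different flows are counted separately. The *routings* form the set

$$X=\{x\ge0: Bx=d\},$$

where $Bx=d$ states the demands. Put $A_{ep}=1/C_e$ if $p$ crosses the link $e\in E$ of capacity $C_e$, and $A_{ep}=0$ otherwise. The peak utilization is $\phi(x)=\max_e(Ax)_e$. All data are rational.

The initial and final routings are $\alpha$ and $\gamma$. We scale the capacities so that $\max(\phi(\alpha),\phi(\gamma))=1$.

Write $\vee$ for the coordinatewise maximum, $h^+=h\vee0$ and $h^-=(-h)^+$. The *excess* of a transition from $x$ to $x'$ is $(\phi(x\vee x')-1)^+$. A *plan* is a sequence of routings $x^0,\dots,x^T$, and its excess is the largest excess of its transitions. A plan with zero excess is *congestion-free*.

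**Problem 1.** Let $\varepsilon(T)$ be the least excess of a plan from $\alpha$ to $\gamma$ with $T$ transitions. Thus $1+\varepsilon(T)$ is the MCUP optimum with $T-1$ intermediate stages. Find the order of $\varepsilon(T)$ as $T\to\infty$.

Since stages may repeat, $\varepsilon(T)$ is nonincreasing. Constants in asymptotic notation depend only on the instance.

The *slack* of $x$ is $s(x)=\mathbf 1-Ax$, and a link with zero slack is *saturated*. Let $Q_0=\{x\in X:s(x)\ge0\}$. Two routings *agree on* $S\subseteq E$ if they are equal on every path that crosses a link of $S$. The next two properties follow from convexity and the identity $x\vee x'=x+(x'-x)^+$.

**Property 1.** A transition has excess at most $\varepsilon$ if and only if $A(x'-x)^+\le s(x)+\varepsilon\mathbf 1$. Reversing a plan preserves its excess. Stagewise averages of congestion-free plans are congestion-free.

**Property 2.** Let $x,y\in Q_0$ agree on $S$, and let both have positive slack outside $S$. Then sufficiently many equal steps from $x$ to $y$ form a congestion-free plan.

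We also use *Hoffman's bound* [13]. For a fixed feasible system of linear constraints, the distance from any point to the solution set is at most a constant times the largest violation at that point.

### 3.3 Convergence Analysis

**Theorem 1.** If all flows are splittable, exactly one of the following holds:

1. $\varepsilon(T)=0$ for all large $T$;
2. $\varepsilon(T)=2^{-\Theta(T)}$;
3. $\varepsilon(T)=\Theta(T^{-\kappa})$ for an integer $1\le\kappa\le|E|$.

The case and $\kappa$ can be computed in polynomial time.

Consequently, as $\delta\downarrow0$, BCUP with threshold $1+\delta$ needs $O(1)$, $\Theta(\log(1/\delta))$ or $\Theta(\delta^{-1/\kappa})$ stages, respectively. The SWAN bound has the right order exactly when $\kappa=1$.

**Theorem 2.** Suppose all flows are splittable and $\phi(\alpha)\ne\phi(\gamma)$. Then either $\varepsilon(T)=0$ for all large $T$, or

$$\varepsilon(T)=\Theta(T^j\lambda^{-T})$$

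for an integer $j\ge0$ and a real algebraic number $\lambda>1$. Both can be computed in polynomial time, with $\lambda$ given by an integer polynomial and an isolating interval.

The proofs of these theorems use only that $A\ge0$ and that $X$ has the stated form. They therefore also apply to link-based formulations, which have one variable per flow and link.

## 4 A Pinning Algorithm

### 4.1 Algorithm Design

If a link is saturated in every available routing, the traffic through it can change only slowly. Algorithm 1 pins that traffic and repeats.

> **Algorithm 1** Pinning
>
> **Input:** $A,B,d,\alpha,\gamma$. **Output:** the *depth* $\kappa$.
>
> 1. Set $S_0=\emptyset$ and $i=1$.
> 2. Let $S_i$ be the set of links saturated by every routing in $Q_{i-1}$.
> 3. Let $Q_i=\{x\in Q_0: x\text{ agrees with }\alpha\text{ on }S_i\}$.
> 4. If $\gamma\notin Q_i$, return $i$.
> 5. If $S_i=S_{i-1}$, return $\infty$. Otherwise increase $i$ and go to line 2.

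By induction, the sets $S_i$ increase, and the sets $Q_i$ decrease and contain $\alpha$. So there are at most $|E|+1$ rounds, and a finite depth is at most $|E|$.

Line 2 maximizes the slack of each link by a linear program (LP). Averaging the maximizers gives a routing $z_{i-1}\in Q_{i-1}$ with positive slack outside $S_i$. Fix $\omega\in(0,1]$ that bounds all these slacks from below.

### 4.2 The Depth Is the Exponent

**Lemma 1.** Let $\kappa<\infty$. In every plan from $\alpha$ to $\gamma$, the excesses of the $T$ transitions sum to $\Omega(T^{1-\kappa})$. In particular, $\varepsilon(T)=\Omega(T^{-\kappa})$.

*Proof:* Let $\varepsilon_t$ be the excess of the transition from $x^{t-1}$ to $x^t$. Put

$$\Sigma=\sum_{t=1}^T\varepsilon_t,\qquad D_i=\sum_{t=0}^T\operatorname{dist}(x^t,Q_i).$$

For $t\ge1$, the routing $x^t$ violates the constraints of $Q_0$ by at most $\varepsilon_t$. Hoffman's bound gives $D_0=O(\Sigma)$.

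Let $1\le i\le\kappa$ and let $p$ cross $e\in S_i$. Apply Property 1 in the direction in which $x_p$ increases:

$$A_{ep}|x_p^t-x_p^{t-1}|\le |s_e(x^{t-1})|+|s_e(x^t)|+\varepsilon_t .$$

The affine function $s_e$ vanishes on $Q_{i-1}$, so $|s_e(x)|=O(\operatorname{dist}(x,Q_{i-1}))$. Summing over transitions gives $|x_p^t-\alpha_p|=O(D_{i-1}+\Sigma)$ for every $t$. Hoffman's bound for $Q_i$ now yields

$$\operatorname{dist}(x^t,Q_i)=O(D_{i-1}+\Sigma).\tag{2}$$

By induction, $D_i=O(T^i\Sigma)$. Taking $t=T$ and $i=\kappa$ in (2), we get $0<\operatorname{dist}(\gamma,Q_\kappa)=O(T^{\kappa-1}\Sigma)$. □

**Lemma 2.** If $\kappa<\infty$ and $n\ge2/\omega$, then $\varepsilon((2\kappa-1)n)\le\omega^{1-\kappa}n^{-\kappa}$.

*Proof:* Put $r=1/(\omega n)\le1/2$. For $-1\le i\le\kappa-2$, define

$$w_i=\alpha+\sum_{l=0}^{i}r^{\kappa-1-l}(z_l-\alpha),\qquad w_i'=\gamma+\sum_{l=0}^{i}r^{\kappa-1-l}(z_l-\gamma).$$

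The weights in each sum total at most 1, so these routings lie in $Q_0$. Follow the polygonal line

$$\alpha=w_{-1},\,w_0,\dots,w_{\kappa-2},\,w'_{\kappa-2},\dots,w'_0,\,w'_{-1}=\gamma,$$

cutting each of its $2\kappa-1$ legs into $n$ equal steps. Give type $i$ to the legs $w_{i-1}w_i$ and $w_i'w_{i-1}'$, and type $\kappa-1$ to the middle leg.

Since $\alpha,\gamma\in Q_{\kappa-1}$, a step of type $i$ has the form $\Delta=\theta(y-x)/n$ with $x,y\in Q_i$ and $0\le\theta\le r^{\kappa-1-i}$. Thus $A\Delta^+$ vanishes on $S_i$. On every other link it is at most $r^{\kappa-1-i}/n$, because $A(y-x)^+\le Ay\le\mathbf 1$.

If $i\ge1$, each point of the leg is a convex combination of routings in $Q_0$ with weight $r^{\kappa-i}$ on $z_{i-1}$. Its slack outside $S_i$ is at least $\omega r^{\kappa-i}=r^{\kappa-1-i}/n$. These steps are therefore congestion-free. Steps of type 0 have excess at most $r^{\kappa-1}/n=\omega^{1-\kappa}n^{-\kappa}$. □

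**Lemma 3.** If $\kappa=\infty$, then $\varepsilon(2n)\le(1+\omega)^{1-n}$.

*Proof:* Let the algorithm stop with $S=S_i=S_{i-1}$, and put $z=z_{i-1}$. Then $\alpha,\gamma,z$ agree on $S$, and $z$ has slack at least $\omega$ outside $S$.

Let $x^t=\alpha+\theta_t(z-\alpha)$, where $\theta_0=0$ and $\theta_t=(1+\omega)^{t-n}$ for $1\le t\le n$. The first transition has excess at most $\theta_1$. For $t\ge1$, the step leaving $x^t$ adds nothing on $S$. Elsewhere it adds at most $\omega\theta_t$, which the slack of $x^t$ covers. We reach $x^n=z$, and finish with the reverse of the same construction from $\gamma$. □

The detours in Lemma 2 cannot be avoided.

**Corollary 1.** Let $\kappa<\infty$. Every plan from $\alpha$ to $\gamma$ that never changes the paths with $\alpha_p=\gamma_p$ has excess $\Omega(1/T)$.

*Proof:* Add the equations $x_p=\alpha_p$ for these paths to $Bx=d$. If $\gamma\in Q_1$ in the new instance, then $Q_1=Q_0$ and its depth is infinite. Lemma 3 would then contradict Lemma 1 for the original instance. So the new depth is 1, and Lemma 1 applies. □

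### 4.3 Exponents for Fat-tree

**Theorem 3.** Every finite depth $\kappa\ge1$ occurs in a fat-tree with uniform capacities, in which every flow may split over all its shortest paths.

*Proof:* We use one pod of a sufficiently large fat-tree, with all capacities 3. It is a complete bipartite graph between $N$ leaves and $N$ spines $0,\dots,N-1$. A shortest path between two leaves is a choice of spine.

For $\kappa=1$, take two flows between the same two leaves, with total demand $3N$. Their links are saturated throughout $Q_0$, so any distinct $\alpha,\gamma\in Q_0$ give depth 1.

Now let $\kappa=k+1$ with $k\ge1$. The flows below form a forest on the leaves. We orient them so that each leaf only sends or only receives. Write $(v,l)$ for the link between leaf $v$ and spine $l$ in the direction used.

Take leaves $v_1,\dots,v_{k+1}$ and $v_1',\dots,v_k'$. For $1\le i\le k$, a unit flow $f_i$ joins $v_i$ and $v_{i+1}$ and starts on spine 0. A unit flow $f_i'$ joins $v_i$ and $v_i'$ and starts on spine $i$. In $\gamma$, the flows $f_k$ and $f_k'$ have exchanged spines, and nothing else has changed. For these leaves and $1\le i\le k$, define

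$$c(v_1,0)=c(v_i,i)=1,$$
$$c(v_{i+1},0)=c(v_{i+1},i)=c(v_i',0)=c(v_i',i)=c(v_1,k+1)=2,$$

and let $c=0$ otherwise.

For each of these leaves $v$, add leaves $v^*,v^{**}$ and two flows. One joins $v$ and $v^*$ and puts $3-c(v,l)$ on spine $l$. The other joins $v^*$ and $v^{**}$ and puts $c(v,l)$ on spine $l$.

Each $v^*$ has total demand $3N$, and every other leaf has less. Splitting all flows evenly shows that $S_1$ consists exactly of the links $(v^*,l)$. So $Q_1$ pins the added flows and leaves residual capacities $c$.

Within $Q_1$, the flows $f_i$ and $f_i'$ can use only spines 0 and $i$. Let $F_i,F_i'\in[0,1]$ be the amounts moved off their initial spines, and let $F_0=0$. The unused capacities of $(v_i,0)$ and $(v_i,i)$ are

$$F_{i-1}+F_i-F_i'\qquad\text{and}\qquad F_i'-F_i.\tag{3}$$

The other links with $c>0$ always have slack. Links with $c=0$ are crossed only by paths that are constant on $Q_1$.

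Suppose $Q_i$ is the subset of $Q_1$ where $F_l=F_l'=0$ for all $l<i$. Then both quantities in (3) vanish on $Q_i$. Those of later levels do not: take $F_i=F_i'=1/2$, and $F_l=1/2$, $F_l'=3/4$ for $l>i$. So the next round pins exactly level $i$. By induction, $\gamma\in Q_k\setminus Q_{k+1}$. □

## 5 A Slack Propagation Algorithm

It remains to separate the first two cases of Theorem 1. Following the idea of [3], Algorithm 2 finds the links on which congestion-free moves create no slack.

> **Algorithm 2** Slack Propagation
>
> **Input:** $x\in Q_0$. **Output:** a set of links $R(x)$.
>
> 1. Let $R$ be the set of links saturated by $x$.
> 2. Let $U=\{y\in Q_0:y_p\le x_p\text{ for every }p\text{ crossing }R\}$.
> 3. Remove from $R$ every link with positive slack under some $y\in U$.
> 4. If $R$ changed, go to line 2. Otherwise return $R$.

**Lemma 4.** If $\alpha$ and $\gamma$ agree on $R(\alpha)\cup R(\gamma)$, a congestion-free plan joins them. Otherwise $\varepsilon(T)\ge2^{-O(T)}$.

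*Proof:* Run Algorithm 2 on $\alpha$. Call a routing *reachable* if a congestion-free plan joins it to $\alpha$. We claim that throughout the run, some reachable routing $a$ has positive slack outside $R$. Initially $a=\alpha$ works.

In one round, choose $y\in U$ with positive slack on all links being removed. The routing $(a+\alpha)/2$ is reachable by Property 1. Adding $\theta(y-\alpha)$ to it increases no path crossing $R$, so this step is congestion-free for small $\theta>0$. The result is $a/2+(1/2-\theta)\alpha+\theta y$, which has positive slack outside the new $R$. This proves the claim.

Suppose $\alpha$ and $\gamma$ agree on $R(\alpha)\cup R(\gamma)$, and take the final $a$. Property 2 leads from $(a+\alpha)/2$ to $(a+\gamma)/2$. Averaging the plan from $a$ back to $\alpha$ with the constant plan $\gamma$ then leads to $(\alpha+\gamma)/2$. By symmetry, this midpoint is also joined to $\gamma$, which proves the first statement.

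Otherwise, assume by symmetry that they disagree on $R=R(\alpha)$, and take the final $U$. Every $y\in U$ saturates $R$ and has $y_p\le\alpha_p$ on the paths crossing $R$. Hence $y$ agrees with $\alpha$ on $R$, and so $\gamma\notin U$.

For a plan with excess $\varepsilon$, put $\delta_t=\operatorname{dist}(x^t,U)$. If $p$ crosses $e\in R$, Property 1 gives

$$x_p^{t+1}-\alpha_p\le x_p^t-\alpha_p+\frac{s_e(x^t)+\varepsilon}{A_{ep}}=O(\delta_t+\varepsilon).$$

Also $Ax^{t+1}\le(1+\varepsilon)\mathbf 1$. Hoffman's bound gives $\delta_{t+1}\le H(\delta_t+\varepsilon)$ for a constant $H\ge1$. Since $\delta_0=0$, we obtain $0<\operatorname{dist}(\gamma,U)\le TH^T\varepsilon$. □

*Proof of Theorem 1:* If $\kappa<\infty$, Lemmas 1 and 2 and monotonicity give case 3. If $\kappa=\infty$, Lemmas 3 and 4 give case 1 or case 2, and Algorithm 2 tells which. Each algorithm solves $O(|E|^2)$ LPs whose coefficients come from the input. □

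## 6 A Parametric Algorithm for Unequal Peaks

### 6.1 Algorithm Design

By reversing time if necessary, assume $\phi(\gamma)<\phi(\alpha)=1$. Let $\bar A$ consist of the rows of $A$ for the links saturated by $\alpha$. Define the cone

$$K=\{h:Bh=0,\ h_p\ge0\text{ whenever }\alpha_p=0\}.$$

Then $x-\alpha\in K$ for every routing $x$, and $\alpha+h$ is a routing for every sufficiently short $h\in K$.

**Definition 1.** For $q\in[0,1]$, the *margin* is

$$g(q)=\max_{h\in K,\ \|h\|_\infty\le1}\ \min_e\big(\bar A(qh^--h^+)\big)_e .$$

Thus $g(q)>0$ means that some move brings onto each saturated link less than $q$ times the traffic it removes. The function $g$ is continuous and nondecreasing, with $g(0)=0$. The direction $\gamma-\alpha$ shows that $g(1)>0$. Let $q_*<1$ be its largest zero.

We need two descriptions of the margin. First, it is the value of the LP

$$\max\{\delta:\ \bar A(qv-u)\ge\delta\mathbf 1,\ \ Bu=Bv,\ \ 0\le u,v\le\mathbf 1,\ \ v_p=0\text{ whenever }\alpha_p=0\}.\tag{4}$$

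Indeed, cancelling the common part of $u$ and $v$ can only help.

Second, let $\Pi=\{(\pi,a,b)\ge0:\mathbf 1^\top\pi=1,\ a+b=\bar A^\top\pi\}$. Since $h\vee qh=h^+-qh^-$, the inner minimum in Definition 1 equals the minimum of $-(a+qb)^\top h$ over $\Pi$. The minimax theorem gives $(\pi,a,b)\in\Pi$ with

$$(a+qb)^\top h\ge-g(q)\|h\|_\infty\quad\text{for all }h\in K.\tag{5}$$

Such a triple also solves an LP with coefficients affine in $q$, with one constraint per vertex of $\{h\in K:\|h\|_\infty\le1\}$.

Optimality of a basis depends on the signs of finitely many polynomials in $q$. So in each LP, one basis is optimal throughout an interval just to the right of $q_*$ [11]. There we may take $u,v,\pi,a,b$ and $g$ to be rational functions of $q$ with rational coefficients. They are bounded, so they have no pole at $q_*$. In particular, $q_*$ is algebraic, and for some integer $m\ge1$,

$$g(q)=\Theta((q-q_*)^m)\quad\text{as }q\downarrow q_*.$$

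The algorithm outputs $\lambda=1/q_*$ and $j=m-1$. If $q_*=0$, it reports that the excess vanishes.

### 6.2 The Exact Order

We turn functions of $q$ into sequences so that multiplication by $q$ becomes a shift in time. Signs are controlled by Leibniz's rule. For fixed $i$ and smooth $G$, uniformly on a compact interval in $(0,1)$,

$$\big(q^nG(q)\big)^{(i)}=n^iq^{n-i}\big(G(q)+O(1/n)\big).\tag{6}$$

**Lemma 5.** If $q_*>0$, then $\varepsilon(T)=\Omega(T^{m-1}q_*^T)$.

*Proof:* For $F$ analytic at $q_*$, let $L_nF$ be the coefficient of $(q-q_*)^{m-1}$ in the Taylor series of $q^nF(q)$. The map $L_n$ is linear, and $L_n(qF)=L_{n+1}F$.

Suppose $F(q)\ge-O((q-q_*)^m)$ as $q\downarrow q_*$. If $F$ vanishes to order at least $m$, then $L_nF=0$. Otherwise $F=(q-q_*)^lG$ with $l<m$ and $G(q_*)>0$, and (6) gives $L_nF>0$ for large $n$.

Apply this to the coordinates of $\pi,a,b$. By (5), it also applies to $(a+qb)^\top h$ for each $h$ in a finite generating set of $K$. For a large fixed $n_0$, put $(\pi_t,a_t,b_t)=L_{n_0+t}(\pi,a,b)$. For all $t\ge1$, these vectors are nonnegative and satisfy

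$$a_t+b_t=\bar A^\top\pi_t,\qquad (a_t+b_{t+1})^\top h\ge0\ \ (h\in K),\qquad \mathbf 1^\top\pi_t=L_{n_0+t}1=\Theta(t^{m-1}q_*^t).$$

Take a plan with excess $\varepsilon$, and extend it by $x^t=\gamma$ for $t>T$. Put $y^t=x^t-\alpha\in K$, so that $y^0=0$. The following series converge absolutely:

$$\sum_{t\ge1}\pi_t^\top\bar A(y^{t-1}\vee y^t)\ \ge\ \sum_{t\ge1}\big(b_t^\top y^{t-1}+a_t^\top y^t\big)=\sum_{t\ge1}(a_t+b_{t+1})^\top y^t\ \ge\ 0.$$

The entries of $\bar A(y^{t-1}\vee y^t)$ are at most $\varepsilon$ for $t\le T$, and at most $\phi(\gamma)-1<0$ for $t>T$. Therefore

$$\varepsilon\sum_{t\ge1}\mathbf 1^\top\pi_t\ \ge\ (1-\phi(\gamma))\,\mathbf 1^\top\pi_{T+1}.$$

The sum on the left is a finite constant, and the lemma follows. □

**Lemma 6.** If $q_*>0$, then $\varepsilon(T)=O(T^{m-1}q_*^T)$. If $q_*=0$, a congestion-free plan exists.

*Proof:* Let $q_*>0$. Replace $u(q)$ and $v(q)$ by their Taylor polynomials of degree $m$ at $q_*$. This preserves the equations in (4).

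Call a polynomial *good* if it equals $(q-q_*)^lG(q)$ with $l\le m$ and $G(q_*)>0$. Every coordinate of $u$, $v$, $(1-q)u$ and $(1-q)v$ is zero or good. Every coordinate of $\bar A(qv-u)$ is good, since it was at least $g(q)$ and has changed by $O((q-q_*)^{m+1})$. Choose $q_0\in(0,q_*)$ so that all the corresponding factors $G$ are positive on $[q_0,q_*]$.

Let $M_nF$ be the divided difference of $q^nF(q)$ at the nodes $q_0,q_*,\dots,q_*$, where $q_*$ is repeated $m$ times. Again $M_n$ is linear and $M_n(qF)=M_{n+1}F$. The divided difference is a fixed linear combination of the value at $q_0$ and the derivatives of order below $m$ at $q_*$. Hence $M_nF=O(n^{m-1}q_*^n)$.

Each factor $q-q_*$ deletes one node. For our good polynomials, the mean value theorem for divided differences therefore gives

$$M_nF=\frac{(q^nG)^{(m-l)}(\xi)}{(m-l)!}\quad\text{for some }\xi\in[q_0,q_*].$$

By (6), this is positive for large $n$. Put $u_n=M_nu$, $v_n=M_nv$ and $y_n=u_n-v_n$. For all large $n$,

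$$u_n\ge u_{n+1}\ge0,\qquad v_n\ge v_{n+1}\ge0,\qquad y_n\in K,\qquad \bar A(u_n-v_{n+1})<0.\tag{7}$$

In particular, $y_n\vee y_{n+1}\le u_n-v_{n+1}$. Since $y_n\to0$, there is $n_0$ such that for $n\ge n_0$, the vector $\alpha+y_n$ is a routing and

$$\phi\big((\alpha+y_n)\vee(\alpha+y_{n+1})\big)<1.$$

Use the plan $\alpha,\ \alpha+y_N,\ \alpha+y_{N-1},\dots,\alpha+y_{n_0}$. By Property 2, a fixed number of further congestion-free steps reaches $\gamma$. Thus $T=N+O(1)$. Only the first transition has any excess, and that excess is $O(\|y_N\|)=O(T^{m-1}q_*^T)$.

Now let $q_*=0$. For any fixed $q\in(0,1)$, take an optimal solution of (4). The sequences $u_n=q^nu$ and $v_n=q^nv$ satisfy (7), so the same plan gives $\varepsilon(T)=O(q^T)$. As $q$ is arbitrary, Lemma 4 forces a congestion-free plan. □

*Proof of Theorem 2:* Lemmas 5 and 6 give the order. For the computation, write (4) in standard form. The minors of its tableau are polynomials in $q$ of polynomially bounded degree and bit length. By root separation [14], any two distinct numbers among their roots, 0 and 1 differ by more than some $\eta=2^{-\mathrm{poly}}$. The number $q_*$ is one of these roots.

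Bisection on the test $g(q)>0$ finds a rational $q\in(q_*,q_*+\eta)$ in polynomial time. No minor changes sign on $(q_*,q]$, so an optimal basis at $q$ is optimal on that whole interval. It gives $g$ as an explicit rational function, from which we read off $q_*$ and its multiplicity $m$. □

### 6.3 Every Algebraic Rate Occurs

**Theorem 4.** For every real algebraic $\lambda>1$ and integer $j\ge0$, some instance with $\phi(\gamma)<\phi(\alpha)$ and two link-disjoint paths per flow has $\varepsilon(T)=\Theta(T^j\lambda^{-T})$.

*Proof:* Put $\tau=\lambda^{-3}$ and $m=j+1$. We first construct matrices with the required margin, and then a network.

*Positive matrices.* Let $J$ be the companion matrix of the minimal polynomial of $\tau$. The eigenvalue $\tau$ is simple, so it has real left and right eigenvectors $\xi,\zeta$ with $\xi^\top\zeta=1$.

Choose an invertible rational matrix $V_2$ whose columns are close to $\zeta$ and have $\zeta$ as a strictly positive combination. To do so, take a small simplex centred at $\zeta$ in a hyperplane missing the origin, and perturb its vertices to rational points. Choose $V_1$ likewise, with rows close to $\xi^\top$.

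The entries of $Y_0=V_1V_2$ are close to 1, and those of $W_0=V_1JV_2$ are close to $\tau$. After a common scaling, both are positive integer matrices. The positive vectors $\bar w=V_2^{-1}\zeta$ and $\bar\pi^\top=\xi^\top V_1^{-1}$ satisfy

$$W_0\bar w=\tau Y_0\bar w,\qquad \bar\pi^\top W_0=\tau\bar\pi^\top Y_0 .$$

*Multiplicity.* Let $Y$ have $m$ diagonal blocks $Y_0$. Let $W$ have $m$ diagonal blocks $W_0$, with blocks $Y_0$ just below them. For $1/\lambda<q\le1$, put $\eta=q^3-\tau$. Block $i$ of $(q^3Y-W)w$ is

$$(q^3Y_0-W_0)w^{(i)}-Y_0w^{(i-1)},\qquad\text{where }w^{(0)}=0 .$$

This gives two facts.

(a) If $0\le w\le\mathbf 1$, $\delta\ge0$ and $(q^3Y-W)w\ge\delta\mathbf 1$, then $\delta=O(\eta^m)$. Indeed, the numbers $\beta_i=\bar\pi^\top Y_0w^{(i)}$ satisfy $\eta\beta_i\ge\beta_{i-1}+\delta\mathbf 1^\top\bar\pi$, and $\beta_m=O(1)$.

(b) For $w^{(i)}=(\eta/2)^{m-i}\bar w$, the vector $w$ is bounded, and all entries of $w$ and of $(q^3Y-W)w$ are $\Omega(\eta^m)$.

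*The network.* Make a *main* link for each row $e$. For each position $(e,f)$, make $W_{ef}$ *entry* links and $Y_{ef}$ *exit* links. There are three kinds of flows.

| One flow for each | Old path crosses | New path crosses |
|---|---|---|
| column $f$ | all exit links of column $f$ | all entry links of column $f$ |
| entry link $\ell$ in row $e$ | $\ell$ | main link $e$ |
| exit link $\ell$ in row $e$ | main link $e$ | $\ell$ |

The routing $\alpha$ uses the old paths, and $\gamma$ uses the new ones. A vector in $K$ is given by the amounts $w_f,w_\ell\ge0$ moved from old to new paths. Up to division by capacities, the margins on entry, exit and main links are

$$qw_\ell-w_f,\qquad qw_f-w_\ell,\qquad q\sum_{\text{exit }\ell\text{ in row }e}w_\ell-\sum_{\text{entry }\ell\text{ in row }e}w_\ell .$$

If all are at least $\delta\ge0$, eliminating the $w_\ell$ gives $(q^3Y-W)w\ge q\delta\mathbf 1$. When the amounts are at most 1, fact (a) gives $\delta=O(\eta^m)$.

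Conversely, take $w$ from (b), and let $\delta$ be a small constant multiple of $\eta^m$. Set $w_\ell=(w_f+\delta)/q$ on entry links and $w_\ell=qw_f-\delta$ on exit links. These amounts are positive and bounded, and every margin is at least $\delta$.

For the demands, take these amounts at $q=1$, perturbed to rationals so that the margins stay positive. Let each listed link have capacity equal to its initial load. Then $\alpha$ saturates all listed links and $\phi(\gamma)<1$. We have shown that $g(q)=\Theta((q^3-\tau)^m)$ as $q\downarrow1/\lambda$. So $q_*=1/\lambda$ with multiplicity $m$, and Lemmas 5 and 6 finish the proof. □

## 7 Conclusion

For splittable flows, the optimal excess congestion vanishes, decays exponentially, or decays as an integer power of the number of stages. We identified all possible orders in the polynomial case, and in the case of unequal initial and final peaks. When the peaks are equal and the decay is exponential, we proved only the order $2^{-\Theta(T)}$, and the exact base remains open. Our results do not cover updates in which unsplittable flows move.

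## References

[1] J. Zheng, H. Xu, G. Chen, H. Dai, and J. Wu. Congestion-minimizing network update in data centers. *IEEE Trans. Services Computing*, DOI 10.1109/TSC.2016.2631519.

[2] C.-Y. Hong et al. Achieving high utilization with software-driven WAN. In *SIGCOMM*, 2013.

[3] S. Brandt, K.-T. Foerster, and R. Wattenhofer. On consistent migration of flows in SDNs. In *INFOCOM*, 2016.

[4] H. H. Liu et al. zUpdate: Updating data center networks with zero loss. In *SIGCOMM*, 2013.

[5] M. Henzinger, A. Paz, A. Pourdamghani, and S. Schmid. The augmentation-speed tradeoff for consistent network updates. arXiv:2211.03716, 2022.

[6] K.-T. Foerster, S. Schmid, and S. Vissicchio. Survey of consistent software-defined network updates. *IEEE Communications Surveys & Tutorials*, 2019.

[7] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optimization*, 10, 2000.

[8] F. Zuleger. The polynomial complexity of vector addition systems with states. In *FoSSaCS*, 2020. arXiv:1907.01076.

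[9] J. von Neumann. A model of general economic equilibrium. *Review of Economic Studies*, 13, 1945.

[10] W. H. M. Zijm. Asymptotic expansions for dynamic programming recursions with general nonnegative matrices. *J. Optimization Theory and Applications*, 54, 1987.

[11] R. G. Jeroslow. Asymptotic linear programming. *Operations Research*, 21, 1973.

[12] A. F. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 40, 1969.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Research of the National Bureau of Standards*, 49, 1952.

[14] K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Mathematical Journal*, 11, 1964.
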